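# Maximal Correlation Functions Across Sample Sizes: A Characterization of Hermite, Laguerre, and Jacobi

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Three Bayesian models are well known for having explicit singular value decompositions (SVDs): the Gaussian likelihood with Gaussian prior, the Poisson likelihood with gamma prior, and the binomial likelihood with beta prior. Their maximal correlation functions on the parameter side are the Hermite, Laguerre, and Jacobi polynomials [Diaconis et al., 2008], [Makur, 2016], [Makur and Zheng, 2017]. The report [Makur, 2016] asks which joint distributions have such a structure. It arrives at these three after restricting attention to exponential families, quadratic variance functions, and conjugate priors. The classical characterizations also assume part of the answer: polynomial eigenfunctions of a differential operator in [Bochner, 1929], a quadratic variance function in [Morris, 1982], and an exponential family with linear posterior mean in [Diaconis and Ylvisaker, 1979].

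In this report, we derive all of this structure from one qualitative property. In the three models, *the maximal correlation functions of the parameter do not change as more samples are observed*. We prove the converse for conditionally i.i.d. sampling under three conditions: the likelihoods are positive with square integrable log-ratios, each sample size admits a complete sufficient statistic, and the conditional expectation operators are compact. Up to sufficiency, every such model with this property is a finite or countable product of Gaussian–Gaussian, gamma–Poisson, and Dirichlet–multinomial models. The parameter and observation spaces are arbitrary standard Borel spaces. No exponential form, smoothness, finite dimension, conjugacy, or polynomial structure is assumed.

The main tool is a sharp operator inequality that holds for every finite dimensional natural exponential family with a proper conjugate prior. At every sample size, it bounds the mean-squared error of every posterior mean from above in terms of a single diffusion operator, and its extremals come from quadratic polynomials. It also shows that two singular values, known for all sample sizes, single out the three models among one-parameter exponential families with finite second moment and compact operators.

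Section II states the characterization. Section III reduces it to conjugate models, Section IV proves the operator inequality, and Section V completes the proof. Section VI treats singular values.

## II. Maximal Correlation Functions of a Sample

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and let $X\in\mathcal X$ have law $\pi$. Given $X=x$, let $Y=Y_1,Y_2,\dots\in\mathcal Y$ be i.i.d. with law $P_x$, which has a jointly measurable density $p_x(y)$ with respect to a fixed $\sigma$-finite measure. Write $Y^n=(Y_1,\dots,Y_n)$, and let $\mathbb P_Y$ be the marginal law of $Y$. On $\mathcal L^2(\pi)$, define:

$$C_nf\triangleq\mathbb E[f(X)\mid Y^n],\qquad K_n\triangleq C_n^*C_n. \tag{1}$$

The second largest singular value of $C_n$ is the maximal correlation between $X$ and $Y^n$ [Rényi, 1959]. Following [Makur, 2016], the non-constant singular vectors are called *maximal correlation functions*. Those on the parameter side are eigenvectors of $K_n$, which is also the transition operator of the parameter chain of the two-component Gibbs sampler. Our conditions are:

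- **(A1)** The densities are strictly positive, and $\log(p_x/p_{x'})\in\mathcal L^2(\mathbb P_Y)$ for all $x,x'$.
- **(A2)** For every $n$, there is a statistic $T_n$ of $Y^n$ that is sufficient, in the sense of a jointly measurable factorization of the likelihood, and complete: if $G(T_n)$ is square integrable and $\mathbb E[G(T_n)\mid X]=0$, then $G(T_n)=0$ a.s.
- **(A3)** Every $C_n$ is compact.

For instance, (A1) and (A2) hold for every natural exponential family on $\mathbb R^d$ with any absolutely continuous prior such that $\mathbb E|Y|^2<\infty$.

**Definition 1** (Invariant Model)**.** The model is *invariant* if one orthonormal basis of $\mathcal L^2(\pi)$ consists of eigenvectors of $K_n$ for every $n\ge1$.

The eigenvalues, and their order, may depend on $n$. Under (A3), invariance is equivalent to $K_mK_n=K_nK_m$ for all $m,n$.

**Definition 2** (Classical Model)**.** A *classical pair* $(U,Z)$ is one of the following:

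1) (Hermite) $U$ is a non-degenerate Gaussian variable, and $Z\mid U\sim\mathcal N(U,1)$.
2) (Laguerre) $U$ is a gamma variable, and $Z\mid U\sim\mathsf{Poisson}(U)$.
3) (Jacobi) $U$ is a Dirichlet vector, and $Z\mid U\sim\mathsf{multinomial}(m,U)$ for an integer $m\ge1$.

The model is *classical* if there are at most countably many independent classical pairs $(U_j,Z_j)$ such that each $U_j$ is a function of $X$, each $Z_j$ is a function of $Y$, and $X\to(U_j)_j\to(Z_j)_j\to Y$ is a Markov chain.

The Markov condition discards the part of $X$ that does not affect the data and the part of $Y$ that carries no information. The empty family corresponds to independent $X$ and $Y$.

**Theorem 1** (Characterization of Hermite, Laguerre, and Jacobi)**.** *A model satisfying (A1)–(A3) is invariant if and only if it is classical.*

The "if" direction is essentially known; see [Diaconis et al., 2008], and [Khare and Zhou, 2009] for Dirichlet priors. For a classical pair, $K_n$ maps a monomial of total degree $k$ in $U$ to the same monomial multiplied by:

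$$\prod_{j=0}^{k-1}\frac{n+jv}{n+a-jv} \tag{2}$$

plus terms of lower degree. In the first two cases, $v=0$ and $a$ is the precision or rate of the prior. In the third, $v=-1/m$ and $ma$ is the sum of the Dirichlet parameters. Since $K_n$ is self-adjoint, it acts by the scalar (2) on the orthogonal polynomials of degree $k$. In a classical model, finite products of these polynomials therefore diagonalize every $K_n$ on the functions of $(U_j)_j$, and every $K_n$ vanishes on the orthogonal complement.

Neither (A1) nor (A2) can be deleted. If $X$ is uniform on the circle and $Y$ is von Mises with center $X$, then the Fourier basis diagonalizes every $K_n$, and only (A2) fails. For a Z-channel with binary input, invariance is automatic, $\max_iY_i$ is complete and sufficient, and only (A1) fails. Neither model is classical.

Commutativity of the operators $K_n$ for the standard families is familiar in approximation theory, where they are called Durrmeyer operators [Heilmann, 2015]. The closest converses we know concern the Berezin transform. Its commutation with the Laplacian forces constant curvature for a class of planar domains [Engliš, 1995], and symmetry for homogeneous Siegel domains [Nomura, 2001]. Those results begin with a given geometry, whereas here the geometry must first be extracted from the model.

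## III. Reduction to Exponential Families and Conjugate Priors

Let $\nu$ be a probability measure on $\mathbb R^d$ that is not carried by an affine hyperplane. Set $\kappa(\theta)=\log\int e^{\theta\cdot z}\,d\nu(z)$, and suppose that the interior $\Theta$ of $\{\kappa<\infty\}$ is non-empty.

**Definition 3** (Conjugate Model)**.** Let $a>0$ be such that $e^{-a\kappa}$ is integrable on $\Theta$. The *conjugate model of weight* $a$ has parameter $\theta$ with prior density proportional to $e^{-a\kappa}$ on $\Theta$, and observations $Z$ with conditional law $e^{\theta\cdot z-\kappa(\theta)}d\nu(z)$. We call it *tame* if $\mathbb E|Z|^2<\infty$, its operators $K_n$ are compact, and its prior density, extended by zero, lies in the Sobolev space $W^{1,1}(\mathbb R^d)$.

A general conjugate prior $\exp(y'\cdot\theta-a\kappa(\theta))$ takes this form after translating $Z$ by $-y'/a$. The Sobolev condition removes boundary terms from integrations by parts.

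**Theorem 2** (Reduction)**.** *Suppose an invariant model satisfies (A1)–(A3). Then there are at most countably many independent pairs $(\theta_a,Z_a)$, with $\theta_a$ a function of $X$ and $Z_a$ a function of $Y$, such that $X\to(\theta_a)_a\to(Z_a)_a\to Y$ is a Markov chain. Each pair is a tame, invariant conjugate model of weight $a$.*

We prove this using two lemmas. Let $\mathcal H$ be the space of zero mean functions in $\mathcal L^2(\mathbb P_Y)$. Fix $x_0\in\mathcal X$, and let $\vartheta(x)\in\mathcal H$ be $\log(p_x/p_{x_0})$ minus its $\mathbb P_Y$-mean. Call a non-zero $g\in\mathcal H$ a *linear mode of weight* $a>0$ if $f=C_1^*g$ satisfies:

$$\forall n\ge1,\quad C_nf=\frac{g(Y_1)+\dots+g(Y_n)}{n+a}. \tag{3}$$

The right side is the credibility estimator of [Bühlmann, 1967].

**Lemma 1** (Linear Modes)**.** *Under the hypotheses of Theorem 2, there is an orthogonal family of linear modes, with finitely many of each weight, whose closed span contains every $\vartheta(x)$.*

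*Proof.* Choose a common orthonormal eigenbasis $f_0=1,f_1,\dots$, with $K_nf_k=\lambda_k(n)f_k$. By (A1), the law of $(X,Y)$ is equivalent to the product of its marginals. So a non-constant function of $X$ cannot equal a function of $Y$, and $\lambda_k(1)<1$ for $k\ge1$.

For $k\ge1$ with $\lambda_k(1)>0$, put $g_k=C_1f_k/\lambda_k(1)$ and $a_k=1/\lambda_k(1)-1>0$. The $g_k$ are orthogonal, $C_1^*g_k=f_k$, and $\|g_k\|^2=1+a_k$. The sum $\sum_{i\le n}g_k(Y_i)$ has second moment $n(n+a_k)$ and inner product $n$ with $f_k(X)$. Projecting $f_k(X)$ onto this sum gives:

$$\|C_nf_k\|^2\ge\frac n{n+a_k}, \tag{4}$$

with equality if and only if (3) holds for $g_k$ at this $n$.

Fix $x$, write $g=\vartheta(x)$, and set $c_k=\mathbb E[g(Y)f_k(X)]$. This vanishes if $k=0$ or $\lambda_k(1)=0$, and we omit such indices from sums. By (A2), the non-zero vectors $C_nf_k$ form an orthogonal basis of the square integrable functions of $T_n$. The average $\bar g_n=\frac1n\sum_{i\le n}g(Y_i)$ is such a function, because $n\bar g_n$ is a log-likelihood ratio plus a constant. Its inner product with $C_nf_k$ is $c_k$. Hence $g=\sum_kc_kg_k$, and:

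$$\sum_k\frac{c_k^2}{\lambda_k(n)}=\mathbb E[\bar g_n^2]=\frac1n\|g\|^2+\frac{n-1}n\|C_1^*g\|^2=\sum_kc_k^2\,\frac{n+a_k}n .$$

By (4), the two series agree term by term. So $g_k$ is a linear mode whenever $c_k\ne0$. Compactness of $K_1$ allows only finitely many $g_k$ of each weight. ■

The next lemma converts (3) into a differential equation for the prior. The idea comes from [Diaconis and Ylvisaker, 1979], where a finite dimensional exponential family is given in advance. For $\vartheta\in\mathcal H$, write $\kappa(\vartheta)=\log\int e^{\vartheta}dP_{x_0}\in(-\infty,\infty]$.

**Lemma 2** (Conditional Priors)**.** *Assume (A1), and let $g_1,\dots,g_d$ be orthogonal linear modes of weights $a_1,\dots,a_d$. Write $\vartheta(X)=\sum_kt_kg_k+\eta$, with $\eta$ orthogonal to the $g_k$. For almost every $\eta$, the conditional law of $t$ has a density $w\in W^{1,1}(\mathbb R^d)$. It vanishes outside the interior $\Theta_\eta$ of $\{t:\kappa(t,\eta)<\infty\}$. On $\Theta_\eta$, it is smooth and positive, and:*

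$$\partial_k\log w=-a_k\,\partial_k\kappa(\cdot,\eta). \tag{5}$$

*Proof.* Let $f_k=C_1^*g_k$ and $P_x\phi=\int\phi\,dP_x$. For bounded measurable $\phi_1,\dots,\phi_m$ and $F=\Psi(P_X\phi_1,\dots,P_X\phi_m)$, put:

$$D_kF=\sum_j\partial_j\Psi\cdot\big(P_X(g_k\phi_j)-f_k(X)P_X\phi_j\big).$$

Multiplying (3) by $\prod_{i\le n}\phi_i(Y_i)$ and taking expectations gives:

$$\mathbb E[D_kF]=a_k\mathbb E[f_k(X)F] \tag{6}$$

for monomials $\Psi$. Polynomial approximation in $C^1$ on a cube extends (6) to every $C^1$ function $\Psi$.

Let $B_R=\{\max_k|g_k|\le R\}$. The Borel set $\mathcal H'=\{\vartheta:\int_{B_R}e^\vartheta dP_{x_0}<\infty\text{ for all }R\}$ contains every $\vartheta(x)$ and is stable under translations along the $g_k$. Let $\mathcal A$ be the algebra of functions on $\mathcal H'$ generated by the ratios:

$$\frac{\int\phi e^\vartheta dP_{x_0}}{\int\psi e^\vartheta dP_{x_0}},$$

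where $\psi\ge0$ is bounded, not a.e. zero, and supported in some $B_R$, and $|\phi|$ is at most a constant times $\psi$. Its members are bounded, and it is stable under translation and differentiation along $g_k$.

For $F\in\mathcal A$, apply (6) to $F(\vartheta(X))\prod_\psi\chi(\epsilon\log P_X\psi)$. Here $\psi$ ranges over the denominators of $F$, and $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. Since $|D_k\log P_X\psi|\le R+|f_k(X)|$, letting $\epsilon\to0$ proves (6) for $F$. On these ratios, $D_k$ is exactly the derivative along $g_k$. Applying (6) to translates of $F$ and integrating yields:

$$\mathbb E[F(\vartheta(X)+sg_k)]-\mathbb E[F(\vartheta(X))]=a_k\int_0^s\mathbb E[f_k(X)F(\vartheta(X)+s'g_k)]\,ds'. \tag{7}$$

Taking $\psi=\mathbf 1_{B_R}$ and $\phi=\mathbf 1_{A\cap B_R}$, with $R$ an integer and $A$ in a countable generating algebra, gives countably many ratios that separate the points of $\mathcal H'$. They therefore generate its Borel $\sigma$-algebra. By the monotone class theorem, (7) holds for all bounded Borel $F$.

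Now take $F$ to be a smooth compactly supported function of $t$ times a bounded function of $\eta$, and differentiate at $s=0$. Note that $f_k(X)=P_Xg_k$ is a function of $(t,\eta)$. For almost every $\eta$, the conditional law $\pi_\eta$ thus satisfies $\partial_k\pi_\eta=-a_kf_k\pi_\eta$ as a distribution on $\mathbb R^d$. A finite measure whose first derivatives are finite measures is absolutely continuous, so $\pi_\eta$ has a density $w$, and then $w\in W^{1,1}(\mathbb R^d)$.

This density is carried by the convex set $\{\kappa(\cdot,\eta)<\infty\}$, hence by $\Theta_\eta$. There $f_k=\partial_k\kappa$ is smooth, so the equation makes $w$ smooth. If $w$ vanished at one point of $\Theta_\eta$, uniqueness for linear differential equations along segments would make it vanish everywhere. This proves (5). ■

*Proof of Theorem 2.* Collect the modes of weight $a$ from Lemma 1 into a vector $Z_a$, and apply Lemma 2 to finitely many of these blocks. Equality of mixed partial derivatives in (5) gives $(a_k-a_l)\partial_k\partial_l\kappa=0$. Hence the joint moment generating function of the blocks under $P_X$ factorizes near the origin. So for almost every $x$, all the $Z_a$ are independent under $P_x$. This conclusion does not involve $x_0$, and we now choose $x_0$ to be such a point.

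Write $\vartheta(X)=\sum_a\theta_a\cdot Z_a$, and let $\kappa_a$ be the cumulant generating function of $Z_a$ under $P_{x_0}$. The law of $Z_a$ is not carried by a hyperplane, because its coordinates are orthogonal non-zero elements of $\mathcal H$ and $P_{x_0}$ is equivalent to $\mathbb P_Y$.

For any finite set of blocks, $\eta$ is a function of the remaining blocks. Independence gives $\kappa(t,\eta)=\sum_a\kappa_a(t_a)+\kappa(0,\eta)$. By (5), the $\theta_a$ are independent, with $W^{1,1}$ densities proportional to $e^{-a\kappa_a}$. Given $X$, the $Z_a$ are independent, and their laws are the exponential tilts by $\theta_a$. Since $dP_x/dP_{x_0}$ is a function of the blocks, the Markov property follows. Finally, the operator $K_n$ of one block is the restriction of $K_n$ to functions of $\theta_a$. These restrictions are compact and commute. ■

## IV. Spectral Comparison for Conjugate Models

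Consider any conjugate model, not necessarily tame or invariant. Write $\mu=\nabla\kappa$ and $V=\nabla^2\kappa$ for the conditional mean and covariance of $Z$. The map $\theta\mapsto\mu$ is a diffeomorphism onto a connected open set, and $V^{-1}\nabla$ is the gradient in the coordinates $\mu$. Let $\mathcal Q$ be the space of polynomials in $\mu$ of degree at most two. The quadratic form:

$$\mathcal E(h)\triangleq\mathbb E\big[\nabla h^TV^{-1}\nabla h\big]$$

is closed on the domain $\{h\in\mathcal L^2(\pi)\cap W^{1,2}_{\mathsf{loc}}(\Theta):\mathcal E(h)<\infty\}$. Let $L\ge0$ be its self-adjoint operator, the weighted Neumann Laplacian of the Fisher metric. Define:

$$\varphi_n(\ell)\triangleq\frac n{n+a}\cdot\frac{2n+2a-\ell}{2n+\ell}=1-\frac{2n+a}{n+a}\cdot\frac\ell{2n+\ell}.$$

**Theorem 3** (Spectral Comparison)**.** *For every conjugate model of weight $a$ and every $n\ge1$:*

$$\frac L{n+L}\;\le\;I-K_n\;\le\;\frac{2n+a}{n+a}\cdot\frac L{2n+L}. \tag{8}$$

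*If the upper bound is attained at $f\in\mathcal L^2(\pi)$, that is, $K_nf=\varphi_n(L)f$, then $(2n+L)^{-1}f\in\mathcal Q$.*

The quantity $\langle f,(I-K_n)f\rangle$ is the minimum mean-squared error in estimating $f(\theta)$. The lower bound is the optimized van Trees inequality; see [Gill and Levit, 1995] and [Tsang, 2020]. The new content is the upper bound and its equality case. The two bounds differ by a factor less than two, and Lemma 3 will show that tame models attain the upper bound on all of $(2n+L)\mathcal Q$. We use the Bochner–Reilly approach to Brascamp–Lieb inequalities [Kolesnikov and Milman, 2017], applied to the posterior and to the prior simultaneously.

*Proof.* Let $S$ be the sum of the $n$ observations. Put $N=n+a$ and $c=N/(N+n)$.

For bounded $G$, the function $h(\theta)=\mathbb E[G(S)\mid\theta]$ satisfies $\nabla h^TV^{-1}\nabla h\le n\,\mathbb{VAR}(G\mid\theta)$ by the Cramér–Rao inequality. Hence $n\|h\|^2+\mathcal E(h)\le n\|G\|^2$, and:

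$$\langle C_nf,G\rangle^2=\langle f,h\rangle^2\le n\langle f,(n+L)^{-1}f\rangle\|G\|^2.$$

This proves the lower bound. We prove the rest in four steps.

*Step 1: An identity.* Let $\Omega$ be a smooth convex open set with compact closure in $\Theta$. For smooth $W$ and a smooth vector field $u$ on $\overline\Omega$, write $\delta_Wu=\nabla W\cdot u-\operatorname{div}u$, and let $Du$ be the Jacobian matrix. Differentiation gives:

$$u\cdot\nabla(\delta_Wu)=u^T(\nabla^2W)u+\operatorname{tr}((Du)^2)+\delta_W((Du)u).$$

If $u$ is tangent to $\partial\Omega$, integration by parts yields:

$$\int_\Omega(\delta_Wu)^2e^{-W}=\int_\Omega\big[u^T(\nabla^2W)u+\operatorname{tr}((Du)^2)\big]e^{-W}+\int_{\partial\Omega}\mathrm{II}(u,u)e^{-W}, \tag{9}$$

where the second fundamental form $\mathrm{II}$ is non-negative by convexity. We use the norms $|u|_V^2=u^TVu$ and $\|M\|_V=\|V^{1/2}MV^{-1/2}\|_{\mathsf F}$. Then $\operatorname{tr}(M^2)\le\|M\|_V^2$, with equality if $MV^{-1}$ is symmetric.

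*Step 2: Posterior and prior vector fields.* Let $f\in C_c^\infty(\Theta)$ and $\rho>0$, and write $\mathbb E_\Omega$ for expectation on the event $\{\theta\in\Omega\}$, without renormalization. The posterior given $S=s$ is proportional to $e^{-W_s}$, where $W_s=N\kappa-s\cdot\theta$. Let $\hat f(s)$ be the mean of $f$ under this posterior conditioned on $\Omega$, and set:

$$\Phi(\theta,s)=\mathbf 1_{\{|s|\le\rho\}}\big(f(\theta)-\hat f(s)\big).$$

Solving a uniformly elliptic Neumann problem gives a field $u(\cdot,s)=V^{-1}\nabla\phi_s$, tangent to $\partial\Omega$, with $\delta_{W_s}u=\Phi$. It is smooth in $\theta$ and vanishes for $|s|>\rho$. By Schauder estimates, it is continuous in $s$ on $\{|s|\le\rho\}$ with values in $C^2(\overline\Omega)$, which justifies the differentiations below. Since $(Du)V^{-1}$ is the Hessian of $\phi_s$ in $\mu$, we have $\operatorname{tr}((Du)^2)=\|Du\|_V^2$.

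Conditionally on $\theta$, regress $u$ linearly on $S$:

$$u(\theta,S)=F(\theta)+B(\theta)(S-n\mu)+r(\theta,S),$$

where $r$ is conditionally orthogonal to $1$ and $S$. Let $A=\mathbb E[Du\mid\theta]$. The field $F=\mathbb E[u\mid\theta]$ is tangent to $\partial\Omega$. Since the score is $S-n\mu$, with covariance $nV$, we get:

$$DF=A+nBV,\qquad\mathbb E[\Phi\mid\theta]=\delta F, \tag{10}$$

where $\delta=\delta_{a\kappa}$.

Apply (9) to $u$ and $W_s$, and integrate over $s$ against $\nu^{*n}$. Let $\beta\ge0$ be the boundary term of (9) for $F$ and the prior density. Since $\mathbb E[\mathrm{II}(u,u)\mid\theta]\ge\mathrm{II}(F,F)$, we obtain:

$$\mathbb E_\Omega[\Phi^2]\ge\mathbb E_\Omega\big[N|F|_V^2+Nn\|BV\|_V^2+N|r|_V^2+\|A\|_V^2+\|Du-A\|_V^2\big]+\beta.$$

The exact constant comes from the identity:

$$\|A\|_V^2+Nn\|BV\|_V^2=c\|A+nBV\|_V^2+(1-c)\|A-NBV\|_V^2.$$

By (10), the first term on the right is $c\|DF\|_V^2$. Applying (9) to $F$ and the prior gives $\mathbb E_\Omega[(\delta F)^2]\le\mathbb E_\Omega[a|F|_V^2+\|DF\|_V^2]+\beta$. As $N=c(2n+a)$ and $c<1$, it follows that:

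$$\mathbb E_\Omega[\Phi^2]\ge c\,\mathbb E_\Omega\big[(\delta F)^2+2n|F|_V^2\big]+\mathcal R, \tag{11}$$

where $\mathcal R=\mathbb E_\Omega\big[N|r|_V^2+\|Du-A\|_V^2+(1-c)\|A-NBV\|_V^2\big]$.

*Step 3: The upper bound.* For every $h$ in the domain of $\mathcal E$, (10) gives:

$$\mathbb E_\Omega[\Phi^2]=\mathbb E_\Omega[f\Phi]=\mathbb E_\Omega\big[(f-h)\delta F+\nabla h\cdot F\big].$$

Subtract (11) from twice this equality and complete the squares:

$$\mathbb E_\Omega[\Phi^2]+\mathcal R+2nc\,\mathbb E_\Omega\Big|F-\frac{V^{-1}\nabla h}{2nc}\Big|_V^2\le\frac1c\Big(\|f-h\|^2+\frac{\mathcal E(h)}{2n}\Big). \tag{12}$$

Now let $f\in\mathcal L^2(\pi)$ be arbitrary, and fix $h=2n(2n+L)^{-1}f$. Choose $f_j\in C_c^\infty(\Theta)$ converging to $f$. By dominated convergence, we can choose $\Omega_j\uparrow\Theta$ and $\rho_j\to\infty$ such that $\mathbb E_{\Omega_j}[\Phi_j^2]\to\langle f,(I-K_n)f\rangle$. The right side of (12) for $f_j$ tends to $c^{-1}\langle f,L(2n+L)^{-1}f\rangle$. This proves (8).

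*Step 4: Equality.* If the bound is attained at $f$, then (12) forces $\mathcal R_j\to0$ and $F_j\to F_\infty\triangleq V^{-1}\nabla h/(2nc)$. Here and below, functions converge in $\mathcal L^2_{\mathsf{loc}}(\Theta)$.

Since $\nu^{*n}$ is not carried by a hyperplane, there is a bounded, compactly supported $b:\mathbb R^d\to\mathbb R^d$ with $\int b\,d\nu^{*n}=0$ and $\int s\,b(s)^Td\nu^{*n}(s)=I$. Put:

$$M_j(\theta)=\int u_j(\theta,s)\,b(s)^T\,d\nu^{*n}(s).$$

The likelihood $e^{s\cdot\theta-n\kappa(\theta)}$ is bounded below on compact sets. So the three terms of $\mathcal R_j$ give, respectively:

$$M_j-B_j\to0,\qquad\partial_lM_j\to0\ \text{ for every }l,\qquad DF_j-(N+n)B_jV\to0.$$

Hence every first distributional derivative of $(DF_\infty)V^{-1}$ vanishes. This matrix is the Hessian of $h/(2nc)$ in the coordinates $\mu$, so $h\in\mathcal Q$. ■

We record one consequence. By (8), $nL(n+L)^{-1}\le n(I-K_n)\le L$ as forms. Adding $I$ and taking inverses gives:

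$$0\le\big(I+n(I-K_n)\big)^{-1}-(I+L)^{-1}\le\frac1{n+1}I. \tag{13}$$

## V. The Hermite, Laguerre, and Jacobi Cases

To use the equality case of Theorem 3, we need polynomials to be square integrable. Compactness supplies this.

**Lemma 3** (Moments and Extremals)**.** *In a tame conjugate model, $\mu$ and $V$ have finite moments of all orders. Every polynomial $p(\mu)$ lies in the domain of $L$, and:*

$$Lp=a\sum_i\mu_i\frac{\partial p}{\partial\mu_i}-\sum_{i,j}V_{ij}\frac{\partial^2p}{\partial\mu_i\partial\mu_j}. \tag{14}$$

*Moreover, $K_n=\varphi_n(L)$ on $(2n+L)\mathcal Q$.*

*Proof.* Let $w$ be the prior density. Contracting it toward a point of $\Theta$, truncating, and mollifying gives $0\le w_j\in C_c^\infty(\Theta)$ with $w_j\to w$ in $W^{1,1}$. The cutoffs $\chi_j=\min(w_j/w,1)$ tend to $1$ in probability, and $\mathbb E|\nabla\chi_j|\le\int|\nabla w_j-\chi_j\nabla w|\to0$. Therefore:

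$$\mathbb E[\operatorname{div}u]=a\,\mathbb E[\mu\cdot u] \tag{15}$$

for every bounded field $u\in W^{1,1}_{\mathsf{loc}}(\Theta)$ with $\pi$-integrable divergence. Taking $u=\mathbb E[G(S)\mid\theta]e_i$ with $G$ bounded gives $C_n\mu=S/(n+a)$. Taking $u=\Psi(\mu_i)e_i$ gives $\mathbb E[V_{ii}\Psi'(\mu_i)]=a\mathbb E[\mu_i\Psi(\mu_i)]$ for bounded Lipschitz $\Psi$. By truncation and $\mathbb E|Z|^2<\infty$, this holds for all Lipschitz $\Psi$.

Fix an integer $k\ge1$. Let $\psi(t)=t\min(|t|,R)^{k-1}$, $h_R=\psi(\mu_i)$, and $\Psi(t)=\int_0^t(\psi')^2$. Since $t\Psi(t)\le k^2\psi(t)^2$, we get $\mathcal E(h_R)\le ak^2\|h_R\|^2$. By (8):

$$\langle h_R,K_nh_R\rangle\ge(1-ak^2/n)\|h_R\|^2.$$

If $\mathbb E[\mu_i^{2k}]=\infty$, then $h_R/\|h_R\|$ tends to zero pointwise, and hence weakly, as $R\to\infty$. For $n>ak^2$, this contradicts compactness. So $\mu$ has all moments. By Jensen's inequality, so do $Z=(1+a)C_1\mu$ and $\operatorname{tr}V\le\mathbb E[|Z|^2\mid\theta]$.

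For $p\in C_c^\infty(\mathbb R^d)$ and bounded $h$ in the domain of $\mathcal E$, apply (15) to $u=h\,(\nabla p)(\mu)$. Such $h$ are dense in that domain, so (14) holds for $p$. The moment bounds and the closedness of $L$ extend it to polynomials.

The last assertion holds for $1$ and $\mu_i$, since $\varphi_n(0)=1$ and $\varphi_n(a)=n/(n+a)$. For $q=\mu_i\mu_j$, we have $(2n+L)q=2((n+a)q-V_{ij})$. Applying (15) to $u=\mu_j\mathbb E[G(S)\mid\theta]e_i$, with $\mu_j$ first truncated, gives:

$$C_n\big((n+a)q-V_{ij}\big)=S_i\,C_n\mu_j=\frac{S_iS_j}{n+a}.$$

Since $\mathbb E[S_iS_j\mid\theta]=n^2q+nV_{ij}$, we conclude that:

$$K_n(2n+L)q=\frac{2n}{n+a}(nq+V_{ij})=\frac n{n+a}(2n+2a-L)q.\qquad\blacksquare$$

The next lemma identifies the tame models with quadratic variance function. For $d=1$, it is the elimination of three of Morris's six families in [Diaconis et al., 2008] and [Makur, 2016]. For general $d$, we use the Kähler metric associated with a Hessian metric [Shima, 2007]. Its curvature is related to the variance function, as is made explicit for $d=1$ in [Tojo and Yoshino, 2026]. The facts on symmetric spaces are in [Helgason, 1978].

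**Lemma 4** (The Three Cases)**.** *Suppose a conjugate model is tame and every $V_{ij}$ lies in $\mathcal Q$. After an affine change of $Z$ and a reparametrization, it is a finite product of independent classical pairs.*

*Proof.* We have $\partial_i\log\det V=\sum_j\partial V_{ij}/\partial\mu_j$, which is affine in $\mu$. Hence $\nabla^2\log\det V=\Lambda V$ for a constant matrix $\Lambda$. Choose linear coordinates with $V=I$ at one point. Then $\Lambda$ is symmetric, and a rotation makes it diagonal. Symmetry of $\Lambda V$ gives $(\Lambda_{ii}-\Lambda_{jj})V_{ij}=0$. The likelihood and prior therefore factor over the eigenspaces of $\Lambda$, and each factor inherits the hypotheses. So we may assume $\Lambda=\gamma I$.

*The case $\gamma>0$ is impossible.* Let $Q(\mu)$ be the quadratic part of $V$. By (14), $L$ preserves the polynomials of degree at most $k$. Modulo lower degrees, it acts on homogeneous polynomials as $ak-\sum_{i,j}Q_{ij}\,\partial^2/\partial\mu_i\partial\mu_j$.

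The trace of the second term is a $GL_d$-invariant linear functional of $Q\in\operatorname{End}(\operatorname{Sym}^2\mathbb R^d)$. By Schur's lemma, it is a multiple of $\operatorname{tr}\Lambda$. For $Q=\mu\mu^T$, that term equals $k(k-1)$ and $\Lambda=(d+1)I$. So the average eigenvalue of $L$ in degree $k$ is:

$$ak-\frac{k(k-1)\gamma}{d+1}.$$

This is non-negative for all $k$, since $L\ge0$. Thus $\gamma\le0$.

*A locally symmetric metric.* On $\Theta+i\mathbb R^d$, with coordinate $z$, consider the Kähler metric $g_{i\bar j}=V_{ij}(\operatorname{Re}z)$. Its Ricci tensor is $-\gamma g/4$. Its Christoffel symbols, and its curvature with the barred index raised, are:

$$\Gamma_{ik}^j=\frac12\frac{\partial V_{ik}}{\partial\mu_j},\qquad R_{ik}{}^{jl}=-\sum_mg^{l\bar m}\frac{\partial\Gamma^j_{ik}}{\partial\bar z_m}=-\frac14\frac{\partial^2V_{ik}}{\partial\mu_j\partial\mu_l}. \tag{16}$$

This tensor has constant components and only holomorphic indices. Its covariant derivatives in the barred directions therefore vanish. The Riemann tensor is real, so its other covariant derivatives vanish too. Hence the metric is locally holomorphically isometric to a simply connected Hermitian symmetric space $\mathcal M$.

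*The Hermite and Laguerre cases, $\gamma=0$.* A Ricci-flat symmetric space is flat, so $V$ is affine in $\mu$ by (16). Such families were classified in [Letac, 1989], and the argument is short. After an affine change, $V_{ij}=\delta_{ij}+\sum_kT_{ijk}\mu_k$. The symmetry of $\partial_i\partial_j\partial_k\kappa=\sum_lT_{ijl}V_{lk}$ shows that $T$ is totally symmetric and that the matrices $(T_{ijk})_{j,k}$ commute. A rotation diagonalizes them simultaneously, giving $V=\operatorname{diag}(1+t_i\mu_i)$. The coordinates of $Z$ are thus conditionally independent. They are Gaussian if $t_i=0$, and affine images of Poisson variables otherwise.

*The Jacobi case, $\gamma<0$.* Now $\mathcal M$ is of compact type. Local Killing fields on a simply connected analytic Riemannian manifold extend globally [Nomizu, 1960]. So the imaginary translations give $d$ linearly independent commuting Killing fields on $\mathcal M$, and its isometry group has rank at least $d=\dim_{\mathbb C}\mathcal M$.

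In Cartan's list of irreducible compact Hermitian symmetric spaces, the complex dimension and the rank of the isometry group are:

| Space | Dimension | Rank of group |
|---|---|---|
| Grassmannians, $p,q\ge1$ | $pq$ | $p+q-1$ |
| $SO(2p)/U(p)$, $p\ge5$ | $p(p-1)/2$ | $p$ |
| $Sp(p)/U(p)$, $p\ge2$ | $p(p+1)/2$ | $p$ |
| Quadrics, $p\ge3$ | $p$ | $\lfloor p/2\rfloor+1$ |
| Two exceptional spaces | $16$, $27$ | $6$, $7$ |

The rank never exceeds the dimension, and equals it only for projective spaces. Thus $\mathcal M$ is a product of projective spaces with multiples of their Fubini–Study metrics. Our fields span the Lie algebra of a maximal torus, which we may conjugate to the diagonal torus.

The fields are pointwise linearly independent over $\mathbb C$ in our chart, so no homogeneous coordinate vanishes there. Let $\zeta$ be the vector of logarithms of the affine coordinates. The torus acts by imaginary translations in both $z$ and $\zeta$, so $\partial\zeta/\partial z$ is a constant real invertible matrix. We may therefore take $\theta=2\operatorname{Re}\zeta$ as the natural parameter. Comparing the metrics, and using analyticity, gives:

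$$\kappa(\theta)=\sum_jm_j\log\Big(1+\sum_le^{\theta_{jl}}\Big)+\text{an affine function},\qquad m_j>0.$$

After translation, one coordinate of the $j$th factor generates a family with variance function $\mu-\mu^2/m_j$. This forces $m_j$ to be an integer [Morris, 1982]. The factors are therefore multinomial.

In all cases, the conjugate prior factors along with the likelihood. In the mean parameters, its factors are Gaussian, gamma, and Dirichlet, respectively. ■

*Proof of Theorem 1.* The "if" direction was proved in Section II. For the converse, Theorem 2 reduces us to a tame, invariant conjugate model. Since $K_1$ commutes with every $K_n$, (13) shows that it commutes with $(I+L)^{-1}$. Hence $\Delta=K_1-\varphi_1(L)$ commutes with $(2+L)^{-1}$.

Let $q\in\mathcal Q$. Lemma 3 gives $\Delta(2+L)q=0$, so $\Delta q=0$. The equality case of Theorem 3 then gives $(2+L)^{-1}q\in\mathcal Q$. Thus $(2+L)^{-1}$ maps the finite dimensional space $\mathcal Q$ injectively into itself, and therefore onto itself. It follows that $L\mathcal Q\subseteq\mathcal Q$. By (14):

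$$V_{ij}=a\mu_i\mu_j-\tfrac12L(\mu_i\mu_j)\in\mathcal Q.$$

Lemma 4 now shows that every block is a product of classical pairs. ■

## VI. Characterization by Two Singular Values

Theorem 1 concerns singular vectors. For one-parameter exponential families, Theorem 3 also yields a characterization by singular values alone. Let $1=\sigma_0(n)\ge\sigma_1(n)\ge\cdots$ be the singular values of $C_n$, so that $\sigma_1(n)$ is the maximal correlation.

**Theorem 4** (Spectral Rigidity)**.** *Consider a natural exponential family on $\mathbb R$ with an arbitrary prior such that $\mathbb E[Y^2]<\infty$ and every $C_n$ is compact. Suppose there are $a>0$ and $v\in\mathbb R$ with:*

$$\sigma_1(n)^2=\frac n{n+a}\ \text{ for all }n\ge1,\qquad\sigma_2(n)^2=\frac{n(n+v)}{(n+a)(n+a-v)}\ \text{ for all large }n.$$

*Then, up to an affine change of $Y$ and a reparametrization, either $v=0$ and the model is a Hermite or Laguerre pair, or $v=-1/m$ and it is a beta–binomial pair with $m$ trials.*

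By (2), these pairs do have the stated singular values.

*Proof.* Condition (A1) holds because $\mathbb E[Y^2]<\infty$. Let $f$ be a zero mean unit eigenvector of $K_1$ with eigenvalue $1/(1+a)$, and let $g=(1+a)C_1f$. The proof of (4) applies to $f$. The value of $\sigma_1(n)$ forces equality in (4), so $g$ is a linear mode of weight $a$.

All the $\vartheta(x)$ lie on the line spanned by $y-\mathbb E[Y]$. If $g$ were not on that line, then $\eta$ would determine $t$ in Lemma 2, contradicting the existence of a conditional density. So $g$ is affine and $\eta=0$. Lemma 2 now shows that the model is a tame conjugate model of weight $a$, with $Z=g(Y)$.

By (13), $L$ has compact resolvent. By (8) and the min-max principle, its eigenvalues in increasing order are $\ell_k=\lim_nn(1-\sigma_k(n)^2)$. Thus $\ell_0=0$, $\ell_1=a$, and $\ell_2=2(a-v)$. The functions $1$ and $\mu$ are eigenvectors of $L$ for $\ell_0$ and $\ell_1$, and of $K_n$ for its two largest eigenvalues.

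Let $h$ be a unit eigenvector of $L$ for $\ell_2$ that is orthogonal to $1$ and $\mu$. For large $n$:

$$\varphi_n(\ell_2)\le\langle h,K_nh\rangle\le\sigma_2(n)^2=\varphi_n(\ell_2).$$

Theorem 3 gives $h\in\mathcal Q$, so $1,\mu,h$ span $\mathcal Q$. By (14), $V$ is a polynomial in $\mu$ of degree at most two, and its coefficient of $\mu^2$ is $a-\ell_2/2=v$. Lemma 4 completes the proof. ■

## VII. Conclusion

Under (A1)–(A3), the maximal correlation functions of the parameter can be chosen independently of the sample size exactly when the model is a product of Hermite, Laguerre, and Jacobi pairs, up to sufficiency. The restrictions imposed in [Makur, 2016] appear here as consequences. Equality in (4) produced exponential families and conjugate priors, equality in (8) produced quadratic variance functions, and compactness left three cases. The inequality (8) itself holds for every conjugate model, including those whose singular vectors have no explicit form. We have not determined whether finitely many sample sizes suffice in Theorem 1, or which invariant models exist when completeness fails.
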